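\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Mpriv}{M^{\ast}_{\operatorname{priv}}}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{Resolvent decoding and a short proof of the one-shot bound for private communication over quantum channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classical-input quantum-output (cq) wiretap channel delivers one quantum system to a receiver and another to an eavesdropper. Wilde bounded its one-shot private capacity from below by a hypothesis testing mutual information minus a smooth max-information. We give a short, self-contained proof of this theorem, for a finite input alphabet and separable output spaces, with a slightly smaller additive penalty. The new ingredient is a decoder that normalizes binary tests by $2(I+S)^{-1}$, where $S$ is their sum. This measurement obeys the classical union bound as an operator inequality, and the proof needs only the parallelogram law and the scalar inequality $4s\le(1+s)^2$. A standard variance calculation then gives secrecy.
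\end{abstract}

\section{Introduction}

Wyner discovered that noise can protect a message from an eavesdropper \cite{Wyn75}. In his scheme, the sender Alice assigns many codewords to each message and transmits one of them at random. The total number of codewords is small enough that the receiver Bob can identify the one sent. The number per message is large enough that all messages look alike to the eavesdropper Eve.

The same idea applies to a cq wiretap channel
\begin{equation}
x\rightarrow\rho_{BE}^{x},\label{eq:channel}
\end{equation}
for which Bob receives the quantum system $B$ and Eve the quantum system $E$. Devetak \cite{Dev05} and Cai, Winter, and Yeung \cite{CWY04} showed that the rate $I(X;B)-I(X;E)$ is achievable over many independent uses. Bounds for a single use were found by Renes and Renner \cite{RR11}, by Radhakrishnan, Sen, and Warsi \cite{RSW17}, and by Wilde \cite{Wil17}. The main theorem of the last paper \cite[Eq.~(1.4)]{Wil17} reads
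\begin{equation}
\log_2\Mpriv(\varepsilon_1+\sqrt{\varepsilon_2})\ge I_H^{\varepsilon_1-\eta_1}(X;B)-\widetilde I_{\max}^{\sqrt{\varepsilon_2}-\eta_2}(E;X)-\log_2(4\varepsilon_1/\eta_1^2)-2\log_2(1/\eta_2).\label{eq:wilde}
\end{equation}
Here $\Mpriv(\varepsilon)$ is the largest number of messages that can be sent with privacy error at most $\varepsilon$, and the information quantities are defined in Section~\ref{sec:prelim}. The input distribution is arbitrary, and the parameters satisfy
\begin{equation}
0<\eta_1<\varepsilon_1,\qquad 0<\eta_2<\sqrt{\varepsilon_2},\qquad \varepsilon_1+\sqrt{\varepsilon_2}<1.\label{eq:params}
\end{equation}
Wilde's proof combines position-based coding \cite{AJW17}, the Hayashi--Nagaoka operator inequality \cite{HN03}, and the convex-split lemma \cite{ADJ17}.

Both halves of that argument have since been streamlined. For secrecy, direct estimates of the trace distance are available from Shen, Gao, and Cheng \cite{SGC22}, Cheng and Gao \cite{CG23}, and Wilde \cite{Wil26b}. For reliability, one can use sequential decoding with a quantum union bound \cite{KMW18,OV21}, the collision relative entropy \cite{BG14}, or Cheng's analysis of the pretty-good measurement \cite{Che23}. The last of these is the simplest earlier route that we know, and it is the one taken in the wiretap theorems of \cite{CG23,Wil26b}. Its work lies in the trace inequality
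\begin{equation}
\Tr\{A(A+A')^{-1/2}A'(A+A')^{-1/2}\}\le\tfrac12\left(\Tr\{A+A'\}-\|A-A'\|_1\right),\qquad A,A'\ge0,\label{eq:cheng}
\end{equation}
a form of the Barnum--Knill theorem \cite{BK02}. A recent elementary proof of \eqref{eq:cheng} \cite[Lemma~2.1]{Wil26a} conjugates by fourth roots of $A+A'$, introduces the sign of $A-A'$, and applies the Cauchy--Schwarz inequality twice. The Holevo--Helstrom formula then links the result to hypothesis tests.

The present paper simplifies the proof of \eqref{eq:wilde} by choosing a decoder for which none of these tools is needed. Given tests $0\le T_j\le I$ with sum $S$, Bob uses the operators
\begin{equation}
\Lambda_j=4(I+S)^{-1}T_j(I+S)^{-1}.\label{eq:decoder}
\end{equation}
Two lines of algebra (Lemma~\ref{lem:union}) show that they sum to at most $I$ and that
\begin{equation}
I-\Lambda_j\le(I-T_j)+\sum_{i\ne j}T_i.\label{eq:union}
\end{equation}
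This is the union bound exactly as one would write it for classical events, and so the rest of the reliability analysis is the classical one. We obtain \eqref{eq:wilde} for every finite input alphabet, all separable output spaces, and all parameters in \eqref{eq:params}. The penalty $\log_2(4\varepsilon_1/\eta_1^2)$ is lowered to $\log_2(1/\eta_1)$, and the rounding of code sizes to integers is included (Theorem~\ref{thm:main}). Beyond basic operator algebra, the proof quotes only three textbook facts about the trace norm.

To our knowledge, the decoder \eqref{eq:decoder} and the operator inequality \eqref{eq:union} are new. The closest inequality is Wilde's consequence of \eqref{eq:cheng} \cite[Proposition~2.2]{Wil26a}, which has the same right-hand side but holds on average over an ensemble, for a measurement built from that ensemble. The closest decoder is that of Beigi and Tomamichel \cite{BT23} (see also \cite{CL25}), which has the form $\int_0^\infty(tI+S)^{-1}T_j(tI+S)^{-1}dt$; ours is four times the integrand at $t=1$. The remaining ingredients are known. The code is Wyner's, the tests are chosen as by Wang and Renner \cite{WR12}, and the two errors are merged as in \cite{Wil17}. The secrecy estimate is the weighted second-moment argument familiar from privacy amplification \cite{Ren05} and soft covering \cite{SGC22}; it is essentially the case $p=2$ of \cite[Lemma~2]{CG23}. The penalty $\log_2(1/\eta_1)$ was already attained for public communication in \cite{Che23}. Our contribution is thus the simpler argument, rather than a better rate.

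Section~\ref{sec:prelim} fixes notation and proves the two lemmas that we need. Section~\ref{sec:public} bounds Bob's error for a random code. Section~\ref{sec:private} proves the main theorem and deduces the second-order bound of \cite{Wil17} in finite dimensions. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, the input alphabet is finite and Hilbert spaces are separable. A \emph{state} is a positive semi-definite operator of trace one, a \emph{test} is an operator $T$ with $0\le T\le I$, and a \emph{POVM} is a family of tests summing to $I$. We fix a channel \eqref{eq:channel} and an input distribution $p_X$, and we evaluate all information quantities on
\begin{equation}
\rho_{XBE}\equiv\sum_xp_X(x)\proj{x}_X\otimes\rho_{BE}^x.
\end{equation}

\bigskip
\textbf{Norms and distances.} We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms. The purified distance between states is $P(\rho,\theta)\equiv(1-\|\sqrt\rho\sqrt\theta\|_1^2)^{1/2}$. The three facts that we quote are
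\begin{equation}
\|YZ\|_1\le\|Y\|_2\|Z\|_2,\qquad\sum_x\big\|\langle x|_XZ_{XE}|x\rangle_X\big\|_1\le\|Z_{XE}\|_1,\qquad\tfrac12\|\rho-\theta\|_1\le P(\rho,\theta).\label{eq:facts}
\end{equation}
They are the Cauchy--Schwarz inequality, the contraction of the trace norm under dephasing, and a Fuchs--van de Graaf inequality \cite{FG99}.

\bigskip
\textbf{Mutual informations.} For $\alpha\in(0,1)$, the hypothesis testing mutual information $I_H^\alpha(X;B)$ is the supremum of $\log_2(1/\beta)$ over numbers $\beta$ and tests $T_{XB}$ such that
\begin{equation}
\Tr\{(I-T_{XB})\rho_{XB}\}\le\alpha,\qquad\Tr\{T_{XB}(\rho_X\otimes\rho_B)\}\le\beta.\label{eq:test}
\end{equation}
For $\delta\in(0,1)$, let $J_{\max}^\delta(E;X)$ be the infimum of $\log_2\mu$ over numbers $\mu$ and states $\theta_{XE}$, $\sigma_E$ such that
\begin{equation}
P(\rho_{XE},\theta_{XE})\le\delta,\qquad\theta_{XE}\le\mu\,\rho_X\otimes\sigma_E.\label{eq:smooth}
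\end{equation}
Taking traces shows that $\mu\ge1$. Both quantities are finite, because $\rho_{XBE}\le p_{\min}^{-1}\,\rho_X\otimes\rho_{BE}$, where $p_{\min}$ is the least nonzero value of $p_X$.

Imposing $\sigma_E=\theta_E$ in \eqref{eq:smooth} defines the alternate smooth max-information $\widetilde I_{\max}^\delta(E;X)$ of \cite{AJW17,Wil17}.\footnote{Admitting subnormalized $\theta_{XE}$ does not change $\widetilde I_{\max}^\delta$. Dividing $\theta_{XE}$ by its trace preserves the constraint $\theta_{XE}\le\mu\rho_X\otimes\theta_E$ and does not increase the purified distance to $\rho_{XE}$.} Imposing $\sigma_E=\rho_E$ instead defines the smooth max-relative entropy $D_{\max}^\delta(\rho_{XE}\Vert\rho_X\otimes\rho_E)$. Hence
\begin{equation}
J_{\max}^\delta(E;X)\le\min\left\{\widetilde I_{\max}^\delta(E;X),\ D_{\max}^\delta(\rho_{XE}\Vert\rho_X\otimes\rho_E)\right\}.\label{eq:compare}
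\end{equation}

\bigskip
\textbf{Operator union bound.} The first lemma supplies Bob's measurement.

\begin{lemma}\label{lem:union}
For any tests $T_1,\dots,T_N$, there is a POVM $\{\Lambda_j\}_{j=1}^N$ that satisfies \eqref{eq:union} for every $j$.
\end{lemma}

\begin{proof}
Put $S=\sum_iT_i$, $G=2(I+S)^{-1}$, and $H=2S(I+S)^{-1}$. These are functions of $S$, and $4s\le(1+s)^2$, so
\begin{equation}
G+H=2I,\qquad GSG\le I,\qquad H^2\le S.
\end{equation}
By the parallelogram law and $0\le T_j\le I$,
\begin{equation}
2T_j\le2T_j+\tfrac12(G-H)T_j(G-H)=GT_jG+HT_jH\le GT_jG+S.
\end{equation}
Thus $\Lambda_j=GT_jG$ satisfies $\Lambda_j\ge2T_j-S$, which is \eqref{eq:union}. These operators are positive semi-definite and sum to $GSG\le I$. Adding $I-GSG$ to $\Lambda_1$ makes them a POVM and preserves \eqref{eq:union}.
\end{proof}

\bigskip
\textbf{Variance bound.} The second lemma controls Eve's state. Recall that $0\le\tau\le\mu\sigma$ implies $\tau=\sigma^{1/2}C\sigma^{1/2}$ for some $0\le C\le\mu I$. In finite dimensions, $C=\sigma^{-1/2}\tau\sigma^{-1/2}$, with the inverse taken on the support.\footnote{In general, $C=V^\dagger V$, where $V$ is the map $\sigma^{1/2}v\mapsto\tau^{1/2}v$. It has norm at most $\sqrt\mu$ and is extended by continuity, and by zero on $\ker\sigma$.}

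\begin{lemma}\label{lem:variance}
Let $x_1,\dots,x_K$ be independent samples from $p_X$. Let $\sigma$ and $\theta$ be states, and suppose that $0\le\tau^x\le\mu\sigma$ for all $x$ and $\sum_xp_X(x)\tau^x=\theta$. Then
\begin{equation}
\Ex\,\bigg\|\frac1K\sum_{k=1}^K\tau^{x_k}-\theta\bigg\|_1\le\sqrt{\mu/K}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\tau^x=\sigma^{1/2}C_x\sigma^{1/2}$ with $0\le C_x\le\mu I$, and put $\bar C=\Ex\,C_{x_1}$ and $Y=\frac1K\sum_k(C_{x_k}-\bar C)$. The operator inside the norm is $\sigma^{1/2}Y\sigma^{1/2}$. The cross terms in $Y^2$ have mean zero, so $\Ex\,Y^2=(\Ex\,C_{x_1}^2-\bar C^2)/K\le\mu\bar C/K$. Since $\|\sigma^{1/2}\|_2=1$ and $\Tr\{\sigma\bar C\}=\Tr\theta=1$, the Cauchy--Schwarz inequality gives
\[
\big(\Ex\,\|\sigma^{1/2}Y\sigma^{1/2}\|_1\big)^2\le\Ex\,\|Y\sigma^{1/2}\|_2^2=\Tr\{\sigma\,\Ex\,Y^2\}\le\mu/K.\qedhere
\]
\end{proof}

\section{Public classical communication}\label{sec:public}

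We first ignore Eve. Lemma~\ref{lem:union} and linearity of expectation give the following random-coding bound, which Cheng \cite{Che23} obtains from \eqref{eq:cheng} with a different measurement.

\begin{proposition}\label{prop:public}
Suppose that a test $T_{XB}$ satisfies \eqref{eq:test}, and let $x_1,\dots,x_N$ be independent samples from $p_X$. There is a POVM $\{\Lambda_B^j\}_{j=1}^N$, depending on the samples, such that for every $j$,
\begin{equation}
\Ex\Tr\{(I-\Lambda_B^j)\rho_B^{x_j}\}\le\alpha+(N-1)\beta.
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:union} to the tests $T_i=\langle x_i|_XT_{XB}|x_i\rangle_X$, and take the trace of \eqref{eq:union} against $\rho_B^{x_j}$. The first term on the right has mean $\Tr\{(I-T_{XB})\rho_{XB}\}\le\alpha$. By independence, each of the other $N-1$ terms has mean $\Tr\{T_{XB}(\rho_X\otimes\rho_B)\}\le\beta$.
\end{proof}

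\begin{remark}
The square-root measurement $\Lambda_j=S^{-1/2}T_jS^{-1/2}$ used in \cite{HN03,WR12,Wil17} can violate \eqref{eq:union}, so the change of decoder matters. Take $R=\frac16\left(\begin{smallmatrix}5&2\\2&1\end{smallmatrix}\right)$, which satisfies $0<R<I$, and let $T_1=R\proj0R$ and $T_2=R\proj1R$. Then $S=R^2$ and $\Lambda_1=\proj0$, so that $\langle1|\Lambda_1|1\rangle=0<\frac1{12}=\langle1|(T_1-T_2)|1\rangle$.
\end{remark}

\section{Private classical communication}\label{sec:private}

\subsection{Definition of the one-shot private capacity}

We use the definition of \cite[Section~4.1]{Wil17}. A code with $M$ messages specifies an input distribution $p_{X|M}(\cdot|m)$ for each message $m$, together with a POVM $\{\Lambda_B^m\}_{m=1}^M$. Message $m$ produces the output $\rho_{BE}^m\equiv\sum_xp_{X|M}(x|m)\rho_{BE}^x$. After Bob records his outcome in a register $\hat M$, the state is
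\begin{equation}
\omega_{\hat ME}^m\equiv\sum_{m'}\proj{m'}_{\hat M}\otimes\omega_E^{m'|m},\qquad\omega_E^{m'|m}\equiv\Tr_B\{\Lambda_B^{m'}\rho_{BE}^m\}.
\end{equation}
The code has \emph{privacy error} at most $\varepsilon$ if, for some state $\xi_E$,
\begin{equation}
\frac1M\sum_{m=1}^M\frac12\left\|\omega_{\hat ME}^m-\proj m_{\hat M}\otimes\xi_E\right\|_1\le\varepsilon.\label{eq:privacy}
\end{equation}
The $\varepsilon$-one-shot private capacity is $\log_2\Mpriv(\varepsilon)$, where $\Mpriv(\varepsilon)$ is the largest $M$ for which such a code exists. A code with one message has privacy error zero, so $\Mpriv(\varepsilon)\ge1$.

\subsection{Lower bound on the one-shot private capacity}

We bound the error for arbitrary code sizes, and then choose the sizes.

\begin{proposition}\label{prop:private}
Suppose that a test $T_{XB}$ satisfies \eqref{eq:test} and that states $\theta_{XE}$, $\sigma_E$ satisfy \eqref{eq:smooth}. For all positive integers $M$ and $K$, there is a code with $M$ messages and privacy error at most
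\begin{equation}
\alpha+(MK-1)\beta+\delta+\tfrac12\sqrt{\mu/K}.\label{eq:error}
\end{equation}
\end{proposition}

\begin{proof}
Draw $MK$ codewords $x_{m,k}$ independently from $p_X$. To send $m$, Alice inputs $x_{m,k}$ with $k$ uniform in $\{1,\dots,K\}$. Bob takes the POVM $\{\Lambda_B^{m,k}\}$ from Proposition~\ref{prop:public} and discards $k$, so that $\Lambda_B^m=\sum_k\Lambda_B^{m,k}$.

Put $\tau_E^x=\langle x|_X\theta_{XE}|x\rangle_X/p_X(x)$. (If $p_X(x)=0$, the numerator vanishes by \eqref{eq:smooth}, and we put $\tau_E^x=0$.) Then \eqref{eq:smooth} and the last two facts in \eqref{eq:facts} give
\begin{equation}
0\le\tau_E^x\le\mu\sigma_E,\qquad\sum_xp_X(x)\tau_E^x=\theta_E,\qquad\sum_xp_X(x)\tfrac12\|\rho_E^x-\tau_E^x\|_1\le\delta.\label{eq:blocks}
\end{equation}

Fix the codewords and a message $m$. The operators $\omega_E^{m'|m}\ge0$ sum to $\rho_E^m$, and therefore
\begin{equation}
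\tfrac12\big\|\omega_{\hat ME}^m-\proj m\otimes\rho_E^m\big\|_1=\tfrac12\bigg\|\sum_{m'\ne m}\big(\proj{m'}-\proj m\big)\otimes\omega_E^{m'|m}\bigg\|_1\le\Tr\{(I-\Lambda_B^m)\rho_B^m\}.
\end{equation}
By $\Lambda_B^m\ge\Lambda_B^{m,k}$ and the triangle inequality,
\begin{multline}
\tfrac12\big\|\omega_{\hat ME}^m-\proj m\otimes\theta_E\big\|_1\le\frac1K\sum_k\Tr\{(I-\Lambda_B^{m,k})\rho_B^{x_{m,k}}\}\\
+\frac1K\sum_k\tfrac12\big\|\rho_E^{x_{m,k}}-\tau_E^{x_{m,k}}\big\|_1+\tfrac12\bigg\|\frac1K\sum_k\tau_E^{x_{m,k}}-\theta_E\bigg\|_1.
\end{multline}
Now average over the codewords. The first term has mean at most $\alpha+(MK-1)\beta$ by Proposition~\ref{prop:public}, the second at most $\delta$ by \eqref{eq:blocks}, and the third at most $\frac12\sqrt{\mu/K}$ by Lemma~\ref{lem:variance}. So the left-hand side of \eqref{eq:privacy}, with $\xi_E=\theta_E$, has mean at most \eqref{eq:error}. Some choice of codewords does at least as well as the mean.
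\end{proof}

\begin{theorem}\label{thm:main}
For every cq wiretap channel with a finite input alphabet and separable output spaces, every input distribution, and all parameters satisfying \eqref{eq:params},
\begin{equation}
\log_2\Mpriv(\varepsilon_1+\sqrt{\varepsilon_2})\ge I_H^{\varepsilon_1-\eta_1}(X;B)-J_{\max}^{\sqrt{\varepsilon_2}-\eta_2}(E;X)-\log_2(1/\eta_1)-2\log_2(1/\eta_2).\label{eq:main}
\end{equation}
In particular, \eqref{eq:wilde} holds.
\end{theorem}

\begin{proof}
Put $\alpha=\varepsilon_1-\eta_1$, $\delta=\sqrt{\varepsilon_2}-\eta_2$, $\beta=2^{-I_H^\alpha(X;B)}$, and $\mu=2^{J_{\max}^\delta(E;X)}$. Let $y=\mu/\eta_2^2>1$ and $z=\eta_1/(\beta y)$. The right-hand side of \eqref{eq:main} is $\log_2z$, so we may assume that $z>1$.

Take $M=\lceil z\rceil$, and let $K\ge1$ be the integer with $2K-1\le y<2K+1$. Then
\[
MK-1=(M-1)K+(K-1)<z(2K-1)\le zy\qquad\text{and}\qquad y<4K.
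\]
That is, $(MK-1)\beta<\eta_1$ and $\frac12\sqrt{\mu/K}<\eta_2$. Both inequalities are strict, so they survive a slight increase of $\beta$ and $\mu$, after which \eqref{eq:test} and \eqref{eq:smooth} can be satisfied. Proposition~\ref{prop:private} now gives a code with $M\ge z$ messages and privacy error at most $\alpha+\eta_1+\delta+\eta_2=\varepsilon_1+\sqrt{\varepsilon_2}$. This proves \eqref{eq:main}. The bound \eqref{eq:wilde} follows from \eqref{eq:compare} and $1/\eta_1\le4\varepsilon_1/\eta_1^2$.
\end{proof}

\subsection{Second-order asymptotics}

In this subsection only, $B$ and $E$ are finite dimensional. Let $I(X;B)$ and $V(X;B)$ be the mean and variance of $\log_2\rho_{XB}-\log_2(\rho_X\otimes\rho_B)$ in the state $\rho_{XB}$, and likewise for $E$. Let $\Phi$ be the standard normal distribution function. For $n$ independent copies and fixed $\varepsilon\in(0,1)$, the expansions of \cite{TH13,Li14} are
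\begin{align}
I_H^\varepsilon(X^n;B^n)&=nI(X;B)+\sqrt{nV(X;B)}\,\Phi^{-1}(\varepsilon)+O(\log n),\\
D_{\max}^{\sqrt\varepsilon}(\rho_{XE}^{\otimes n}\Vert\rho_X^{\otimes n}\otimes\rho_E^{\otimes n})&=nI(X;E)-\sqrt{nV(X;E)}\,\Phi^{-1}(\varepsilon)+O(\log n),
\end{align}
and they remain valid when the parameter on the left is shifted by $O(1/\sqrt n)$. (Smoothing over subnormalized states, as in \cite{TH13}, changes $D_{\max}^\delta$ by at most $-\log_2(1-\delta^2)$.) Apply Theorem~\ref{thm:main} to $n$ uses of the channel, with $n$ large and $\eta_1=\eta_2=1/\sqrt n$, and use \eqref{eq:compare}. For fixed $\varepsilon_1,\varepsilon_2>0$ with $\varepsilon_1+\sqrt{\varepsilon_2}<1$, the result is
\begin{multline}
\log_2\Mpriv(n,\varepsilon_1+\sqrt{\varepsilon_2})\ge n\left[I(X;B)-I(X;E)\right]\\
+\sqrt{nV(X;B)}\,\Phi^{-1}(\varepsilon_1)+\sqrt{nV(X;E)}\,\Phi^{-1}(\varepsilon_2)+O(\log n).
\end{multline}
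This is the second-order bound of \cite{Wil17}. Because Lemma~\ref{lem:variance} allows any dominating state $\sigma$, the conversion from $\widetilde I_{\max}$ to $D_{\max}$ in \cite[Lemma~1]{Wil17} is not needed. The finer covering estimates of \cite{CG23,Wil26b} reach the same Gaussian terms with total error $\varepsilon_1+\varepsilon_2$; we do not reprove that refinement.

\section{Conclusion}\label{sec:concl}

We have derived Wilde's one-shot bound from the parallelogram law on Bob's side and the variance of a sample mean on Eve's side. Lemma~\ref{lem:union} makes no reference to the states being decoded. It can therefore replace the Hayashi--Nagaoka inequality in any argument that only needs some measurement built from given tests, including position-based coding.

One question left open is the best universal coefficient in front of the sum in \eqref{eq:union}, when the POVM may be chosen freely. Lemma~\ref{lem:union} shows that it is at most $1$, and the example $T_1=T_2=I$ shows that it is at least $1/2$.

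\end{document}
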